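# A Short Proof of the Sketching Guarantee for Voting-based Opinion Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Ke, Khan and Lakshmanan choose $k$ seeds in an $n$-user Friedkin–Johnsen network by running the greedy algorithm on independently sampled reverse random walks. For the cumulative score at a finite time horizon, they prove that an explicit number of samples gives a $(1-1/e-\epsilon)$-approximation with probability at least $1-n^{-l}$.

We give a shorter, self-contained proof, in which Markov's inequality is the only tail bound. Each seed set is assigned a product with one factor per sample. The product of the greedy set is always at least $1$, while that of a poor set has exponentially small mean. The proof also lowers the sufficient number of samples to $n\big(\ln\binom nk+l\ln n\big)/(\epsilon^2\,OPT)$, where $OPT$ is the optimal cumulative score.

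## I. Introduction

Opinion maximization asks which users of a social network should be made firm supporters of a candidate, so that the candidate stands as well as possible once opinions have spread. Saha et al. [1] study this question at a finite time horizon under several voting scores. The algorithm they recommend samples short random walks, called sketches, and selects seeds greedily on the sample. Its central guarantee [1, Theorem 13] concerns the cumulative score and is restated here as Theorem 1.

The existing proof adapts the analysis of the influence maximization algorithm IMM [2]. A lower-tail inequality shows that the optimal set is not underestimated. The classical greedy theorem [3] compares the output with that set, and an upper-tail inequality shows that no poor set is overestimated. The error and the failure probability are each split between the two tail events, and the split is tuned until the two sample requirements agree.

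**Our Contributions.** We prove the same theorem without estimating the score of any seed set.

- **One product in place of two tail bounds.** We compare a seed set with the optimal set inside each sketch and multiply the comparisons. The mean of this product follows at once from independence. No Chernoff or Bernstein inequality is used, and there is no split to tune (§ IV).
- **A greedy bound with a residual term.** A telescoping sum bounds the greedy value in terms of what the optimal set would still add to it (§ III-B). This bound replaces the classical greedy theorem and makes the product of the output at least $1$ on every sample.
- **A smaller sample size.** The threshold we obtain is below that of [1] by a factor of at least $2(1-1/e)\approx1.26$, for the same algorithm (Theorem 2).

The submodularity theorem [1, Theorem 3] follows along the way (§ III-A). We do not treat the hardness results or the rank-based scores of [1]. Earlier work is discussed in § V.

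## II. Preliminaries

Throughout, $\alpha=1-1/e$. For a set function $g$, write $g(T\mid S)=g(S\cup T)-g(S)$. We call $g$ *monotone submodular* if, for every element $v$, the gain $g(\{v\}\mid S)$ is nonnegative and non-increasing in $S$. Averages of such functions are again monotone submodular. Adding the elements of $T$ one at a time shows that $g(T\mid S)$ is nonnegative, non-increasing in $S$, and at most $\sum_{v\in T}g(\{v\}\mid S)$.

### A. Opinion Diffusion and the Cumulative Score

The cumulative score involves only the target candidate, so we omit the candidate index. Let $V$ be a set of $n$ users. User $v$ has an initial opinion $b_v\in[0,1]$ and a stubbornness $d_v\in[0,1]$. The influence weights satisfy $w_{uv}\ge0$ and $\sum_u w_{uv}=1$. A user without in-neighbors has $w_{vv}=1$.

Given a seed set $S$, every $v\in S$ has opinion $b_v^{(t)}[S]=1$ at all times. Every $v\notin S$ follows the Friedkin–Johnsen (FJ) rule [4]:

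$$
b_v^{(0)}[S]=b_v,\qquad b_v^{(t+1)}[S]=d_vb_v+(1-d_v)\sum_{u\in V}w_{uv}\,b_u^{(t)}[S]. \tag{1}
$$

Fix a horizon $t\ge0$ and a budget $1\le k\le n$. The *cumulative score* is $F(S)=\sum_v b_v^{(t)}[S]$. Before any sampling, fix a size-$k$ set $O$ that maximizes $F$, and put $OPT=F(O)\ge k$.

### B. The Algorithmic Workflow

A *$t$-step reverse walk* from $v$ is defined recursively. For $t=0$ it is the single node $v$. For $t\ge1$ it is the single node $v$ with probability $d_v$. With probability $(1-d_v)w_{uv}$ it is $v$ followed by a $(t-1)$-step reverse walk from $u$.

The *value* of a walk $P$ with last node $x$ is

$$
Y_P(S)=\begin{cases}1&\text{if }P\text{ meets }S,\\ b_x&\text{otherwise.}\end{cases}
$$

This is the value obtained in [1] by truncating $P$ at its first seed.

Fix any positive integers $\lambda_v$, $v\in V$. A *sketch* picks $v$ uniformly from $V$, draws $\lambda_v$ independent $t$-step reverse walks from $v$, and records the average $f(S)$ of their values. The algorithm [1, Algorithm 5] has two phases.

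1. Draw independent sketches $f_1,\dots,f_\theta$, and let $X=\sum_j f_j$.
2. Start from $S_0=\emptyset$. For $i=1,\dots,k$, form $S_i$ by adding a node $v\notin S_{i-1}$ that maximizes $X(\{v\}\mid S_{i-1})$, breaking ties arbitrarily. Return $S^*=S_k$.

In [1], $X$ is scaled by $n/\theta$, which does not affect the choices.

### C. The Guarantee

**Theorem 1** ([1, Theorem 13]). *Let $\epsilon,l>0$. If*

$$
\theta\ \ge\ \frac{2n}{\epsilon^2\,OPT}\left[\alpha\sqrt{\ln(2n^l)}+\sqrt{\alpha\Big(\ln(2n^l)+\ln\tbinom nk\Big)}\,\right]^2, \tag{2}
$$

*then $F(S^*)\ge(\alpha-\epsilon)\,OPT$ with probability at least $1-n^{-l}$.*

## III. Basic Results

### A. Random Walks and Submodularity

**Lemma 1.** *Every sketch $f$ is monotone submodular with values in $[0,1]$, and $\mathbb E f(S)=F(S)/n$ for every $S\subseteq V$.*

*Proof.* Let $P$ be a walk with last node $x$. The gain $Y_P(\{s\}\mid S)$ equals $1-b_x$ if $P$ contains $s$ and avoids $S$, and equals $0$ otherwise. It is therefore nonnegative and non-increasing in $S$. Averaging gives the first claim.

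For the second, it suffices to show that a $t$-step reverse walk $P$ from $v$ satisfies

$$
\mathbb E\,Y_P(S)=b_v^{(t)}[S]. \tag{3}
$$

If $v\in S$, both sides are $1$. If $v\notin S$, prefixing $v$ to a walk changes neither its last node nor whether it meets $S$. Conditioning on the first step then shows that the left side obeys (1), and (3) follows by induction on $t$. ∎

By (3), each opinion $b_v^{(t)}[\cdot]$ is an average of the functions $Y_P$, so it is monotone submodular. This is [1, Theorem 3].

### B. Greedy Selection

Let $R=X(O\mid S^*)$ be the *residual*, the amount that $O$ would still add to the greedy set on the sample.

**Lemma 2.** *For every sample and every $\rho\in(0,1)$,*

$$
X(S^*)-\rho X(O)\ \ge\ R\,\ln\big(e(1-\rho)\big).
$$

*Proof.* If $R=0$, then $X(S^*)=X(S^*\cup O)\ge X(O)$ and the claim holds. Assume $R>0$, and put $h_i=X(S_i\cup O)$ and $R_i=X(O\mid S_i)$. The $h_i$ are non-decreasing, and $X(O)\ge R_0\ge\dots\ge R_k=R$.

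Step $i$ gains $(h_i-h_{i-1})+(R_{i-1}-R_i)$. This is at least $R_{i-1}/k$, since some node of $O$ would gain that much. Divide by $R_{i-1}\ge R$ and use $1-1/x\le\ln x$:

$$
\frac1k\ \le\ \frac{h_i-h_{i-1}}{R}+\ln\frac{R_{i-1}}{R_i}.
$$

Sum over $i$ and multiply by $R$. Since $h_k-h_0=X(S^*)+R-X(O)$, we get

$$
X(O)-X(S^*)\ \le\ R\ln\frac{X(O)}R\ \le\ (1-\rho)X(O)-R\ln\big(e(1-\rho)\big).
$$

The last step is $\ln x\le x-1$ at $x=(1-\rho)X(O)/R$. ∎

Taking $\rho=\alpha$ recovers the usual ratio $1-1/e$. For smaller $\rho$, the greedy set has a surplus proportional to $R$, which is what the next section uses.

## IV. Accuracy Guarantee for the Cumulative Score

Let $0<\epsilon<\alpha$, and let $\rho=\alpha-\epsilon/2$. For a seed set $S$, define

$$
z_j(S)=f_j(S)-\rho f_j(O)\in[-\rho,1],\qquad K(S)=\prod_{j=1}^{\theta}\big(1+2\epsilon\,z_j(S)\big).
$$

**Lemma 3.** *For every sample, $K(S)>0$ for all $S$, and $K(S^*)\ge1$.*

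*Proof.* We have $2\alpha<e/2$, $e^2<8$, and $x-x^2/2\le\ln(1+x)$ for $x\ge0$. Hence

$$
2\epsilon\rho=2\alpha\epsilon-\epsilon^2\ \le\ \ln\Big(1+\frac{e\epsilon}2\Big)=\ln\big(e(1-\rho)\big)\ \le\ 1-\rho. \tag{4}
$$

In particular $\rho\le1/(1+2\epsilon)$, so every factor of $K(S)$ is positive.

The concave function $z\mapsto\log_{1+2\epsilon}(1+2\epsilon z)$ takes the values $-1,0,1$ at $z=-1/(1+2\epsilon),\,0,\,1$. It lies above the two chords joining these points, so for $z\in[-\rho,1]$,

$$
\log_{1+2\epsilon}(1+2\epsilon z)\ \ge\ z-2\epsilon\max\{-z,0\}. \tag{5}
$$

Since $f_j(O)\le f_j(S\cup O)$ and $f_j(S)\ge\rho f_j(S)$, we have $\max\{-z_j(S),0\}\le\rho\,f_j(O\mid S)$. Summing (5) over the sketches at $S=S^*$ gives

$$
\log_{1+2\epsilon}K(S^*)\ \ge\ X(S^*)-\rho X(O)-2\epsilon\rho\,R.
$$

The right side is nonnegative by Lemma 2 and (4). ∎

**Theorem 2.** *For every $\epsilon>0$ and every integer $\theta\ge1$,*

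$$
\Pr\big[F(S^*)<(\alpha-\epsilon)\,OPT\big]\ \le\ \binom nk\exp\Big(-\frac{\epsilon^2\theta\,OPT}{n}\Big).
$$

*In particular, for $l>0$, this probability is at most $n^{-l}$ whenever*

$$
\theta\ \ge\ \frac{n}{\epsilon^2\,OPT}\Big(\ln\tbinom nk+l\ln n\Big). \tag{6}
$$

*Proof.* Since $F\ge0$, we may assume $\epsilon<\alpha$. Call a size-$k$ set $S$ *poor* if $F(S)<(\alpha-\epsilon)\,OPT$. For a fixed poor set, independence and Lemma 1 give

$$
\mathbb E\,K(S)=\Big(1+2\epsilon\,\frac{F(S)-\rho\,OPT}{n}\Big)^{\theta}\le\Big(1-\frac{\epsilon^2\,OPT}{n}\Big)^{\theta}.
$$

If $S^*$ is poor, then $\sum_{S\text{ poor}}K(S)\ge1$ by Lemma 3. The sum has at most $\binom nk$ terms, all positive, so Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Dropping the first square root in (2) shows that the right side of (2) is at least $2\alpha>1$ times the right side of (6). ∎

**Remarks.** **(1)** Apart from $OPT>0$, the proof of Theorem 2 uses only that the sketches are independent and satisfy Lemma 1. It therefore also applies to the reverse reachable sets of influence maximization [2], [5], with $f_j(S)$ indicating that $S$ meets the $j$-th set.

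**(2)** The bound holds for all sufficiently large sample sizes at once. As sketches are appended, $M_\theta=\sum_{S\text{ poor}}K(S)$ is a nonnegative supermartingale, because each new factor is independent of the past and has mean at most $1$. Ville's inequality [6] states that any such process satisfies $\Pr[\exists\,\theta\ge\theta_0:M_\theta\ge1]\le\mathbb E M_{\theta_0}$. So, with probability at least $1-n^{-l}$, the greedy output is good for *every* $\theta$ satisfying (6). This supplies the inequality that Chen [7, Eq. (6)] identified as missing from the analysis of IMM, whose sample size depends on the sample.

## V. Related Works

**Sampling Guarantees.** Reverse sampling is due to Borgs et al. [5]. The closest predecessors of our result are the two-tail analysis of Tang, Shi and Xiao [2], where the threshold (2) originates, and its adaptation to opinions in [1]. Another route uses a Chernoff bound to make all size-$k$ estimates accurate at once and then invokes the greedy theorem. It appears in [8] and recently in [9, Theorem 3.7]. That route avoids tuning, but it needs more samples and does not give Theorem 1 with its stated constant.

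**Random Walks and Submodularity.** The ideas in Lemma 1 are known. The walk estimator and identity (3) are from [1]. Walks were used to prove submodularity of equilibrium opinions by Gionis, Terzi and Tsaparas [10], and to study the convergence error of consensus dynamics by Clark et al. [11]. Li et al. [12] treat coverage of bounded-length walks.

**Greedy Analysis and Product Tests.** Lemma 2 starts from the one-step inequality of Nemhauser, Wolsey and Fisher [3]. Dividing each gain by the remaining residual and telescoping a logarithm is familiar from the analysis of greedy covering [13]. Kulik, Schwartz and Shachnai [14] give a different refinement of the greedy bound. Products such as $K(S)$ are the capital processes of testing by betting; see Waudby-Smith and Ramdas [15]. The step we have not found in earlier work is Lemma 3, in which the residual term keeps the greedy set's capital from ending below $1$.

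## VI. Conclusions

The sketching guarantee of [1] for the cumulative score follows from one induction on the horizon, one telescoping sum, the concavity of the logarithm, and Markov's inequality. The argument gives a smaller sample threshold for the unchanged algorithm. We have not optimized the constant in (6). The proof relies on submodular sketches, so the plurality and Copeland scores would need further ideas.
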